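\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{The Optimal Approximation Factor for\\ Hypothesis Selection in an Unknown Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em Hypothesis Selection}, a learner receives $n$ hypotheses and samples from an unknown distribution, and competes with the total-variation error $\opt$ of the best hypothesis. When the hypotheses are known distributions, the optimal approximation factor is $2$. We study the case where the hypotheses are {\em policies} that act for $H$ steps in an environment which the learner neither knows nor can simulate. This is agnostic offline imitation learning. The best horizon-free guarantee that we know of, which follows from Rohatgi, Block, Huang, Krishnamurthy, and Foster ({\it COLT '25}), is error $O(\sqrt{\opt})$.

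We show that, as $\opt\to0$ and uniformly in $H$, the {\em optimal approximation factor} is
\[(1+o(1))\cdot 2H\tanh\Big(\frac{\ln(1/\opt)}{4H}\Big).\]
It equals $2H$ for a fixed horizon and saturates at $\frac12\ln(1/\opt)$ for long horizons. In particular, no constant factor is possible. For proper learners the coefficient $2H$ becomes $4H-1$. Both factors are attained with a {\em nearly optimal} number $\tilde O(\log n/\eps^2)$ of trajectories, where $\eps$ is the additive error, regardless of the horizon and of the numbers of states and actions. The learner builds on the entropy-guided selection of violated tests due to Bousquet, Braverman, Efremenko, Kol, and Moran ({\it FOCS '21}).
\end{abstract}

\section{Introduction}

{\em Hypothesis selection} asks for an approximation of an unknown distribution $p$, from samples, that is competitive with the best of $n$ given hypotheses. In many applications a hypothesis does not specify a whole distribution. A policy, for example, says how to act after each history, and the rest of the trajectory is produced by the environment.

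We consider the following model. A policy $\pi$ and an environment $M$ interact for $H$ steps, and $\pi M$ denotes the resulting distribution of trajectories $(s_1,a_1,\ldots,s_H,a_H)$. The learner knows a class $\Pi=\{\pi_1,\ldots,\pi_n\}$. It receives $m$ independent trajectories from $p=\pi^\star M^\star$, where both the expert $\pi^\star$ and the environment $M^\star$ are arbitrary and unknown. It outputs a policy $\hat\pi$, and its {\em error} $\tv(p,\hat\pi M^\star)$ is compared with
\[\opt=\min_{i}\tv(p,\pi_iM^\star).\]
The learner is {\em proper} if it always outputs a member of $\Pi$. The sample size $m$ may not depend on the number of states or actions.

\paragraph{How much does the unknown environment cost?}
If $M^\star$ is known then so are the distributions $\pi_iM^\star$, and the problem is well understood. Yatracos's proper estimator has error $3\,\opt+\eps$ \cite{Yat85,DL01}. Bousquet, Kane, and Moran \cite{BKM19} showed that $3$ is optimal for proper learners, and that an improper estimate of $p$ attains the factor $2$, which is optimal by \cite{CDSS14}. Bousquet, Braverman, Efremenko, Kol, and Moran \cite{BBEKM21} then obtained the factor $2$ from $\tilde O(\log n/\eps^2)$ samples.

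All these algorithms compare the frequency of an event in the sample with its probability under a hypothesis. Without $M^\star$ the second number is unavailable. Even the distance between two hypotheses cannot be computed. What remains available is the likelihood ratio of two policies on a given trajectory, in which the environment cancels.

\paragraph{Imitation learning.}
The model above is offline imitation learning with a misspecified policy class. The classical approach matches the expert one step at a time, and its errors compound with the horizon \cite{RB10,RYJR20}. Foster, Block, and Misra \cite{FBM24} removed the dependence on $H$ in the realizable case. For the agnostic case, Rohatgi, Block, Huang, Krishnamurthy, and Foster \cite{RBHKF25} observed that the $\rho$-estimator of \cite{BBS17} needs only likelihood ratios, and obtained a constant factor in squared Hellinger distance. In total variation this gives error $O(\sqrt{\opt})+\eps$. To our knowledge, it was open whether a constant factor is possible in total variation, and if not, what the right factor is.

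\subsection{Our Results}

Let $\err_H(\eta)$ be the smallest error that can be guaranteed on all instances of horizon $H$ with $\opt\le\eta$, and let $\err^{\rm prop}_H(\eta)$ be the same quantity for proper learners (see Section~\ref{sec:def}).

\begin{theorem}\label{thm:main}
As $\eta\to0$, uniformly over all $H\ge1$,
\begin{align*}
\err_H(\eta)&=(1+o(1))\cdot 2H\tanh\Big(\frac{\ln(1/\eta)}{4H}\Big)\cdot\eta,\\
\err^{\rm prop}_H(\eta)&=(1+o(1))\cdot(4H-1)\tanh\Big(\frac{\ln(1/\eta)}{4H}\Big)\cdot\eta .
\end{align*}
Moreover, $\err_H(\eta)\le2H\eta$ and $\err_H^{\rm prop}(\eta)\le(4H-1)\eta$ for every $\eta$. In particular, the optimal approximation factors for horizon $H$ are exactly $2H$ and $4H-1$, and the optimal horizon-free error is $(\frac12+o(1))\,\opt\ln(1/\opt)$.
\end{theorem}

For $H=1$ these are the classical constants $2$ and $3$. The theorem has three parts. The first is a learner, whose guarantee is stated in terms of the {\em modulus}
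\[\psi_H(\eta)=\sup\big\{\tv(\pi M,\pi'M):\ \tv(\pi M,\pi'M')\le\eta\big\}.\]
The supremum is over all finite state and action sets, all policies $\pi,\pi'$, and all environments $M,M'$ with the same distribution of the first state. It measures how large a change of policy can be masked by a change of environment.

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1/2)$. There is a deterministic learner that uses
\[m=O\Big(\min\{H,\log(1/\eps)\}^2\cdot\frac{\log(n/(\eps\delta))}{\eps^2}\Big)\]
trajectories and, with probability at least $1-\delta$, has error at most $\opt+\psi_H(\opt)+\eps$. With the same bound on $m$, a proper learner achieves error $\opt+\psi_H(2\,\opt)+\eps$. Neither learner needs to know $\opt$.
\end{theorem}

For constant $\delta$ this sample size is optimal up to powers of $\log(1/\eps)$, since $\Omega(\log n/\eps^2)$ samples are needed already for ordinary hypothesis selection (see \cite{AACS26}). The second part bounds the modulus.

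\begin{theorem}\label{thm:modulus}
For all $\eta\ge0$ we have $\psi_H(\eta)\le(2H-1)\eta$. If $\Lambda=\ln(1/\eta)>9$, then also
\[\psi_H(\eta)\le\Big(2H\tanh\frac{\Lambda}{4H}+30\sqrt\Lambda\Big)\,\eta .\]
\end{theorem}

The third part is a lower bound. It holds even for the {\em regret} $\Ex_p[r]-\Ex_{\hat\pi M^\star}[r]$ with respect to a single $[0,1]$-valued reward $r$ of the trajectory, which is fixed with the instance and hidden from the learner. The regret never exceeds the error.

\begin{theorem}\label{thm:lower}
Let $H\ge1$ and $\Lambda=\ln(1/\eta)>9$, and put
\[\phi=\Big(1-\frac4\Lambda\Big)(2H-1)\tanh\frac{\Lambda-\ln(2\Lambda)}{4H}.\]
For every $m$ there is a class of two policies over two actions with the following property. For every learner that uses $m$ trajectories, there are an instance with $\opt\le\eta$ and a reward on which its expected regret is at least $(1+\phi)\eta$. For every such proper learner, there are an instance with $\opt\le\eta$ and a reward on which its regret is at least $(1+2\phi)\eta$ with probability at least $1/3$.
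\end{theorem}

\subsection{Our Technique}

\subsubsection{Testing Against All Environments}

The factor-$2$ algorithms of \cite{BKM19,BBEKM21} never estimate the distances from $p$ to the hypotheses. They look for an output that is as close to every hypothesis as $p$ is. Given a weighting of the hypotheses, the minimax theorem supplies one bounded test for each of them \cite{BKM19}. The key idea of \cite{BBEKM21} is to choose the weightings by maximum entropy, so that the cost of satisfying $n$ such constraints is governed by $\log n$.

We apply this idea to different constraints. For each $i$ we require that, {\em in every environment} in which $\pi_i$ is close to $p$, the output is close to $\pi_i$. Environments form a convex set, so this is a single concave condition on $p$, and it has bounded tests too. The entropy is then taken over the policies and not over the environments.

\subsubsection{Finding the Exact Factor}

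The likelihood ratio of $\pi'M'$ to $\pi M$ is a martingale whose steps are made alternately by the environment and by the policy. To first order, passing from $\pi'M'$ to $\pi'M$ deletes every other step. This is a martingale transform, and such transforms are unbounded on $L^1$, but only by a logarithmic factor. That is the source of $\ln(1/\opt)$. The hyperbolic tangent comes from a tail bound, with the right leading constant, for alternating transforms with a given number of steps.

\subsection{Additional Discussion of the Model}

\paragraph{Total variation distance.}
The error equals the largest regret over all $[0,1]$-valued rewards. It is therefore the natural loss when the reward is unknown.

\paragraph{Offline {\em vs.}\ interactive.}
A learner with a simulator can estimate probabilities under each $\pi_iM^\star$ and run Yatracos's algorithm. Theorem~\ref{thm:main} thus shows that access to the environment improves the approximation factor by an unbounded amount, even when the expert cannot be queried.

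\paragraph{Markov structure.}
We allow policies and environments to depend on the whole history. Our improper learner may output a history-dependent policy even if the members of $\Pi$ are Markov. The lower bound holds for Markov policies in a Markov decision process with a terminal reward, because one can record the history in the state.

\paragraph{Computational complexity.}
Our learners solve convex programs over the space of trajectories and are not efficient. We take the state and action sets to be finite, so that no measure-theoretic assumptions are needed. None of the bounds depends on their sizes.

\subsection{Additional Related Work}

Recent work on ordinary hypothesis selection combines optimal factors and sample sizes with fast algorithms \cite{AACS26,KST26}. It assumes access to the distributions of the hypotheses, and we claim nothing new for that setting. Expressing robustness through a modulus of continuity goes back at least to Donoho and Liu \cite{DL88}.

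\paragraph{Online learning.}
The solvability condition in Lemma~\ref{lem:game} is an analogue of Blackwell's condition for approachability \cite{Bla56}. We implement the entropy rule by exponential weights \cite{FS97} with one sample per round, as in stochastic mirror descent \cite{NJLS09}, in place of the cutting game of \cite{BBEKM21}.

\paragraph{Martingale transforms.}
Lemma~\ref{lem:tail} is proved by a special-function argument in the style of Burkholder \cite{Bur84}. The limiting constant $\frac12$ is consistent with the sharp $L^p$ bounds for transforms with multipliers in $[0,1]$ \cite{Cho92}. Those bounds do not take the number of steps into account. Our lower bound uses a version of the double-or-nothing martingale, the standard example of unboundedness on $L^1$.

\paragraph{Confounding.}
Imitating an expert who acts on hidden information is known to be problematic \cite{Ort21,SCBW22}. In our lower bound the states are fully observed, but there are so many of them that their types are in effect hidden. This device is borrowed from \cite{CDSS14,BKM19}.

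\section{Proof Overview}

\subsection{Warm-up: When $p$ Is Known}

Suppose that the learner knows $p$. It can factor $p=\pi_pM_p$ into a policy and an environment and output $\pi_p$. By the definition of the modulus, for every $i$ and every environment $M$ with the correct distribution of the first state,
\begin{equation}\label{eq:goal}
\tv(\pi_iM,\pi_pM)\le\psi_H\big(\tv(\pi_iM,p)\big).
\end{equation}
The policy $\pi_p$ cannot be learned from few samples. However, {\em any} policy that satisfies \eqref{eq:goal} in place of $\pi_p$ has error at most $\opt+\psi_H(\opt)$, by taking $M=M^\star$ and using the triangle inequality.

\subsection{From a Known Distribution to Samples}

Replace $\psi_H$ in \eqref{eq:goal} by one of its supporting lines. The largest violation over $M$ is then convex in the output policy and concave in $p$. Section~\ref{sec:game} shows that if $N$ constraints of this form can be satisfied whenever $p$ is known, then they can be approximately satisfied from a number of samples logarithmic in $N$.

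\subsection{Where the Formula Comes From}

Consider a likelihood ratio $1+Z$ in which $Z$ starts at $\pm2\eta$. In each later step, $Z$ is multiplied by $b$ with probability $1/b$, and otherwise drops to zero forever. Then $\Ex|Z|=2\eta$ throughout, so the two distributions stay at distance $\eta$. If we keep only every other increment, the drop no longer cancels what has accumulated. Each of the roughly $2H$ steps then contributes about $\frac{b-1}{b+1}\,\eta$ to the distance. Since $|Z|$ must stay below $1$, the largest usable value is $b\approx\eta^{-1/(2H)}$, for which $\frac{b-1}{b+1}=\tanh\frac{\ln(1/\eta)}{4H}$. Section~\ref{sec:modulus} shows that this example is asymptotically the worst one, and Section~\ref{sec:lower} turns it into a hard learning problem.

\section{Preliminaries}

\subsection{Notation}

We write $\Delta(\X)$ for the set of distributions on a finite set $\X$, $\Delta_N$ for $\Delta([N])$, and $q(g)$ for $\Ex_{x\sim q}[g(x)]$. The point mass at $x$ is $\delta_x$, and $u_+=\max\{u,0\}$. For a sequence $(L_k)$ we write $dL_k=L_k-L_{k-1}$.

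\subsection{Definition of the Problem}\label{sec:def}

Let $\X=(\mathcal S\times\mathcal A)^H$, where $\mathcal S$ and $\mathcal A$ are finite. We write a trajectory as $x=(x_1,\ldots,x_{2H})$, so that odd positions hold states and even positions hold actions. We identify policies and environments with the functions
\[\pi(x)=\prod_{k\text{ even}}\pi(x_k\mid x_{<k}),\qquad M(x)=\prod_{k\text{ odd}}M(x_k\mid x_{<k}).\]
The distribution $\pi M$ is their pointwise product. By the chain rule, every $q\in\Delta(\X)$ has a factorization $q=\pi_qM_q$. We write $M\sim q$ if $M$ and $q$ give $x_1$ the same distribution.

This is the sequence form of game theory \cite{KMS96}. A nonnegative function on $\X$ is a policy exactly when it extends to prefixes so that $\pi(\emptyset)=1$, appending a state leaves the value unchanged, and $\pi(u)=\sum_a\pi(ua)$ whenever an action is due after $u$. The same holds for environments, with states and actions exchanged. These conditions are linear. Hence policies and environments form compact convex sets, and a nonnegative function that is an affine combination of environments is an environment. Note also that
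\begin{equation}\label{eq:linear}
\tv(\pi M,\pi'M)=\frac12\sum_xM(x)\,|\pi(x)-\pi'(x)|
\end{equation}
is convex in $\pi'$ and {\em linear} in $M$.

We define $\err_H(\eta)$ as the infimum of all $v$ with the following property. For every $n$ and $\delta>0$ there is an $m$ such that, for all finite $\mathcal S,\mathcal A$ and every class of $n$ policies, some (possibly randomized) learner with $m$ trajectories has error at most $v$, with probability at least $1-\delta$, on every instance $(\pi^\star,M^\star)$ with $\opt\le\eta$. Restricting to proper learners defines $\err^{\rm prop}_H(\eta)$.

\begin{claim}\label{cl:concave}
The function $\psi_H:[0,\infty)\to[0,1]$ is nondecreasing, concave, and subadditive.
\end{claim}

\begin{proof}
Monotonicity is immediate. Take two quadruples $(\pi,\pi',M,M')$ on disjoint state sets, and let the first state come from the first quadruple with probability $t$ and from the second with probability $1-t$. Both distances in the definition of $\psi_H$ are then averaged with weights $t$ and $1-t$. This proves concavity. A nonnegative concave function on $[0,\infty)$ is subadditive.
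\end{proof}

\subsection{Burkholder's Inequality}

Besides the minimax theorem for convex--concave functions on compact convex sets, and the standard inequalities of Hoeffding, Azuma, and Ville, we use the following result.

\begin{lemma}[\cite{Bur79}]\label{lem:burk}
Let $f_0=0,f_1,\ldots,f_K$ be a real martingale, and let $(v_k)$ be predictable with $|v_k|\le c$. Then for all $u>0$,
\[\Pr\Big[\max_{k\le K}\Big|\sum_{j\le k}v_j\,df_j\Big|\ge u\Big]\le\frac{2c\,\Ex|f_K|}{u}.\]
\end{lemma}

\section{A Convex Game from Policy Selection}\label{sec:game}

Let $\Y$ be a compact convex subset of a Euclidean space. We call $\ell_1,\ldots,\ell_N:\Y\times\Delta(\X)\to[-B,B]$ a {\em solvable $B$-system} if:
\begin{enumerate}
\item[(i)] each $\ell_i(y,q)$ is convex and continuous in $y$;
\item[(ii)] each $\ell_i(y,q)$ is concave in $q$ and $B$-Lipschitz in $q$ with respect to $\tv$;
\item[(iii)] for every $q$ there is a $y$ with $\ell_i(y,q)\le0$ for all $i$.
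\end{enumerate}

\subsection{Solution for the Game}

\begin{lemma}\label{lem:game}
Given a solvable $B$-system and $m\ge32B^2\ln(N/\delta)/\eps^2$ samples from an unknown $p\in\Delta(\X)$, one can find $y\in\Y$ such that, with probability at least $1-\delta$, $\ell_i(y,p)\le\eps$ for all~$i$.
\end{lemma}

The proof uses the following lemma, which extends the construction of tests in \cite{BKM19,BBEKM21}.

\begin{lemma}\label{lem:tests}
For every $h\in\Delta_N$ there are $y\in\Y$ and $g_1,\ldots,g_N:\X\to[-2B,2B]$ such that
\begin{enumerate}
\item $q(g_i)\ge\ell_i(y,q)$ for all $i$ and all $q\in\Delta(\X)$, and
\item $\sum_ih_ig_i(x)\le0$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (iii), $\max_q\min_y\sum_ih_i\ell_i(y,q)\le0$. By the minimax theorem there is a single $y$ with $\sum_ih_i\ell_i(y,q)\le0$ for all $q$. Fix this $y$, and let $\mathcal G_i$ be the compact convex set of all $g\in[-2B,2B]^\X$ with $q(g)\ge\ell_i(y,q)$ for every $q$.

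We claim that $\ell_i(y,q)=\min_{g\in\mathcal G_i}q(g)$. If $q$ has full support, concavity gives an affine majorant $q'\mapsto q'(g)$ of $\ell_i(y,\cdot)$ that touches it at $q$. Evaluating at $q+t(\delta_x-\delta_{x'})$ for small $t>0$ and using the Lipschitz bound gives $g(x)-g(x')\ge-B$ for all $x,x'$. Since also $|q(g)|\le B$, we get $g\in\mathcal G_i$. The claim extends to all $q$ by continuity and compactness.

Thus $\max_q\min_{(g_i)\in\prod_i\mathcal G_i}\sum_ih_i\,q(g_i)\le0$. A second application of the minimax theorem gives $g_i\in\mathcal G_i$ with $\sum_ih_i\,q(g_i)\le0$ for all $q$. Taking $q=\delta_x$ completes the proof.
\end{proof}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Solving a $B$-System from Samples}\end{center}
Set $\beta=\sqrt{2\ln(N/\delta)/m}$ and $u_0=\vec0\in\mathbb R^N$. For $t=1,\ldots,m$:
\begin{enumerate}
\item Let $h_t\in\Delta_N$ maximize $\mathrm{entropy}(h)+\beta\,h\cdot u_{t-1}$. That is, $h_{t,i}\propto e^{\beta u_{t-1,i}}$.
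\item Apply Lemma~\ref{lem:tests} to $h_t$ to get $y_t$ and $g_{t,1},\ldots,g_{t,N}$.
\item Draw $x^{(t)}\sim p$ and set $u_{t,i}=u_{t-1,i}+g_{t,i}(x^{(t)})/(2B)$ for all $i$.
\end{enumerate}
Output $y=\frac1m\sum_ty_t$.
\end{tcolorbox}
\caption{The algorithm of Lemma~\ref{lem:game}.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Run the algorithm in Figure~\ref{fig:alg}. The vector $u_t-u_{t-1}$ has entries in $[-1,1]$ and nonpositive mean under $h_t$. By Hoeffding's lemma, $\sum_ie^{\beta u_{t,i}}$ grows by a factor of at most $e^{\beta^2/2}$ in each round. So for every $i$,
\[u_{m,i}\le\frac{\ln N}\beta+\frac{m\beta}2\le\sqrt{2m\ln(N/\delta)}.\]
Each $g_{t,i}$ is determined before $x^{(t)}$ is drawn. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$ we have $\sum_tp(g_{t,i})/(2B)\le u_{m,i}+\sqrt{2m\ln(N/\delta)}$ for all $i$. On this event, convexity and Lemma~\ref{lem:tests} give
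\[\ell_i(y,p)\le\frac1m\sum_t\ell_i(y_t,p)\le\frac1m\sum_tp(g_{t,i})\le4B\sqrt{\frac{2\ln(N/\delta)}m}\le\eps.\qedhere\]
\end{proof}

\subsection{Reducing Policy Selection to the Game}

We now prove Theorem~\ref{thm:upper}. We use Theorem~\ref{thm:modulus}, whose proof in Section~\ref{sec:modulus} is independent of this section.

\paragraph{Supporting lines.}
Let $\xi=e^{-10}\eps^2$ and $C_0=\max\{1,\psi_H(\xi)/\xi\}$. By Theorem~\ref{thm:modulus} and $\tanh u\le u$,
\[C_0\le\min\{2H-1,\ 11\ln(1/\xi)\}\qquad\text{and}\qquad\psi_H(\xi)\le\eps/4 .\]
Let $\mathcal L$ contain one supporting line $\eta\mapsto a+C\eta$ of $\psi_H$ at each of the points $\xi,2\xi,\ldots,\lceil2/\xi\rceil\xi$. By Claim~\ref{cl:concave}, each such line lies above $\psi_H$ and has $0\le a\le1$ and $0\le C\le C_0$. For $\eta\in[0,2]$, the line at a grid point in $[\eta,\eta+\xi]$ satisfies
\begin{equation}\label{eq:lines}
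a+C\eta\le\psi_H(\eta+\xi)\le\psi_H(\eta)+\eps/4 .
\end{equation}
For $i\in[n]$, $(a,C)\in\mathcal L$, a policy $\pi$, and $q\in\Delta(\X)$, define
\[\ell_{i,a,C}(\pi,q)=\max_{M\sim q}\big\{\tv(\pi_iM,\pi M)-C\cdot\tv(\pi_iM,q)\big\}-a .\]

\begin{claim}\label{cl:system}
These functions are bounded in absolute value by $2C_0$, and they form a solvable $4C_0$-system on the set of policies.
\end{claim}

\begin{proof}
The values lie in $[-C-1,1]$. Convexity and continuity in $\pi$ follow from \eqref{eq:linear}. By \eqref{eq:linear} again, the expression in braces is jointly concave in $(M,q)$. The relation $M\sim q$ is linear, so the maximum over $M$ is concave in $q$.

For the Lipschitz bound, let $M\sim q$, and obtain $M'\sim q'$ from $M$ by changing only the distribution of the first state. Then $\tv(\tilde\pi M,\tilde\pi M')\le\tv(q,q')$ for every policy $\tilde\pi$. Passing from $(M,q)$ to $(M',q')$ therefore changes the expression in braces by at most $(2+2C)\,\tv(q,q')$.

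For solvability take $\pi=\pi_q$. For every $M\sim q$,
\[\tv(\pi_iM,\pi_qM)\le\psi_H\big(\tv(\pi_iM,\pi_qM_q)\big)\le a+C\cdot\tv(\pi_iM,q).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $i^\star$ attain $\opt$, and note that $M^\star\sim p$.

{\em The improper learner.} Apply Lemma~\ref{lem:game} with accuracy $\eps/4$ to the system of Claim~\ref{cl:system}, and let $\hat\pi$ be the output. Taking $M=M^\star$ in the inequality $\ell_{i^\star,a,C}(\hat\pi,p)\le\eps/4$ gives
\[\tv(\pi_{i^\star}M^\star,\hat\pi M^\star)\le a+C\cdot\opt+\eps/4\qquad\text{for all }(a,C)\in\mathcal L .\]
By \eqref{eq:lines} and the triangle inequality, the error is at most $\opt+\psi_H(\opt)+\eps$.

{\em The proper learner.} Let $d_i(q)=\min_{M\sim q}\tv(\pi_iM,q)$. As in Claim~\ref{cl:system}, $d_i$ is convex and $2$-Lipschitz. On $\Y=\Delta(\X)$, consider the functions of $(y,q)$ given by
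\[C_0\big(d_i(y)-d_i(q)\big)\qquad\text{and}\qquad\ell_{i,a,C}(\pi_j,q)-\ell_{i,a,C}(\pi_j,y),\]
for $i,j\in[n]$ and $(a,C)\in\mathcal L$. They form a solvable $4C_0$-system, because they all vanish at $y=q$. Apply Lemma~\ref{lem:game} with accuracy $\eps/4$ to get $y$, and output a policy $\pi_j$ that minimizes $d_j(y)$. Then
\[d_j(y)\le d_{i^\star}(y)\le d_{i^\star}(p)+\frac\eps{4C_0}\le\opt+\frac\eps{4C_0}.\]
Let $M_j\sim y$ attain $d_j(y)$. For every $M\sim y$ and $(a,C)\in\mathcal L$, the definition of $\psi_H$ gives
\[\tv(\pi_{i^\star}M,\pi_jM)\le a+C\cdot\tv(\pi_{i^\star}M,\pi_jM_j)\le a+C\cdot\tv(\pi_{i^\star}M,y)+C\,d_j(y).\]
Thus $\ell_{i^\star,a,C}(\pi_j,y)\le C\cdot\opt+\eps/4$, and so $\ell_{i^\star,a,C}(\pi_j,p)\le C\cdot\opt+\eps/2$. Taking $M=M^\star$,
\[\tv(\pi_{i^\star}M^\star,\pi_jM^\star)\le a+2C\cdot\opt+\eps/2 .\]
By \eqref{eq:lines} with $\eta=2\,\opt$, the error is at most $\opt+\psi_H(2\,\opt)+\eps$.

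In both cases $N=O(n^2/\eps^2)$ and $B=4C_0$, which gives the stated sample size.
\end{proof}

\section{Bounding the Modulus}\label{sec:modulus}

In this section we prove Theorem~\ref{thm:modulus}. Fix $\pi,\pi',M,M'$ as in the definition of $\psi_H(\eta)$, and write
\[\mu=\pi M,\qquad\nu=\pi'M,\qquad q=\pi'M',\qquad K=2H .\]
We know that $\tv(\mu,q)\le\eta$ and want to bound $\tv(\mu,\nu)$. A subscript $k$ on a distribution denotes its marginal on the first $k$ positions.

\subsection{Short Horizons}

For even $k$, let $\mu_{k-1}\pi'$ be the distribution obtained by drawing $k-1$ positions from $\mu$ and the next one from $\pi'$. Switching from $\pi$ to $\pi'$ one action at a time, starting with the last, gives
\[\tv(\mu,\nu)\le\sum_{k\text{ even}}\tv(\mu_k,\mu_{k-1}\pi')\le\sum_{k\text{ even}}\big(\tv(\mu_k,q_k)+\tv(q_{k-1},\mu_{k-1})\big).\]
The second step uses $q_k=q_{k-1}\pi'$. Each of the $2H$ distances on the right is at most $\eta$, and $\tv(q_1,\mu_1)=0$. Hence $\psi_H(\eta)\le(2H-1)\eta$.

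\subsection{A Tail Bound for Alternating Transforms}

\begin{lemma}\label{lem:tail}
Let $S_0,\ldots,S_K$ be a martingale with values in $[-1,1]$. Let $A_k=\sum_{j\le k,\ j\text{ even}}dS_j$ and $A^*=\max_{k\le K}|A_k|$. Then for every $\Lambda\ge2$,
\[\Ex\,(A^*-t)_+\le4e^{-\Lambda},\qquad\text{where } t=K\tanh\frac\Lambda{2K}+1+\ln\Lambda .\]
\end{lemma}

\begin{proof}
Put $c=\tanh\frac\Lambda{2K}$, $\theta=\frac2{1-c^2}$, and $\lambda=\theta c-2\artanh c=\theta c-\Lambda/K$. The function $z\mapsto\theta z-2\artanh z$ is nondecreasing on $[-c,c]$, so $\lambda\ge0$. Define
\[g(z)=\begin{cases}1+z,&-1\le z\le c,\\ e^{\theta z-\lambda}(1-z),&c\le z\le1.\end{cases}\]
Since $e^{\theta c-\lambda}=\frac{1+c}{1-c}$, both pieces have value $1+c$ and derivative $1$ at $c$. On $[c,1]$ the second derivative has the sign of $\theta(1-z)-2\le\frac2{1+c}-2<0$. So $g$ is concave, and $1-|z|\le g(z)\le2$. We claim that
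\begin{equation}\label{eq:g}
e^{\theta z-\lambda}\,g(-z)\le g(z)\qquad\text{for all }z\in[-1,1].
\end{equation}
For $z\ge c$ this is an equality. For $|z|\le c$ it says $\theta z-2\artanh z\le\lambda$, which holds by monotonicity. For $z\le-c$ the left side equals $e^{-2\lambda}g(z)$.

Let $z_k=(-1)^k(1-1/\Lambda)S_k$ and $\Sigma_k=z_1+\cdots+z_k$. The conditional mean of $z_k$ given the past is $-z_{k-1}$. By \eqref{eq:g} and Jensen's inequality,
\[W_k=e^{\theta\Sigma_k-\lambda k}\,g(-z_k)\]
is a nonnegative supermartingale. We have $W_0\le2$ and $g(-z_k)\ge1/\Lambda$. For $u\ge0$, Ville's inequality and $\theta\ge2$ give
\[\Pr\Big[\max_{k\le K}\Sigma_k\ge Kc+\frac u2\Big]\le2\Lambda\,e^{\lambda K-\theta Kc-\theta u/2}\le2\Lambda\,e^{-\Lambda-u}.\]
The same bound holds for $-\Sigma_k$, by applying the argument to $-S$.

For even $k$ we have $\Sigma_k=(1-1/\Lambda)A_k$, and for odd $k$ we have $A_k=A_{k-1}$. Since $Kc\le\Lambda/2$ and $\Lambda\ge2$, also $(Kc+u/2)/(1-1/\Lambda)\le Kc+1+u$. Therefore $\Pr[A^*\ge Kc+1+u]\le4\Lambda e^{-\Lambda-u}$. Integrating over $u\ge\ln\Lambda$ proves the lemma.
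\end{proof}

\subsection{Long Horizons}

Let $\Lambda=\ln(1/\eta)>9$. The claimed bound is continuous in $\eta$, so after a small perturbation we may assume that all conditional probabilities of $\pi,\pi',M,M'$ are positive. All probabilities and expectations below are under $\mu$.

The likelihood ratios $L_k=q_k/\mu_k$ and $R_k=\nu_k/\mu_k$ are martingales with $L_0=R_0=1$. They satisfy $\Ex|L_K-1|\le2\eta$ and $\tv(\mu,\nu)=\Ex(1-R_K)_+$. Moreover,
\[dR_k=\frac{R_{k-1}}{L_{k-1}}\,dL_k\quad\text{for even }k,\qquad dR_k=0\quad\text{for odd }k .\]

\paragraph{Linearization.}
Let $\kappa=\Lambda^{-1/2}<1/3$. Let $T$ be the first $k$ with $\max\{|L_k-1|,|R_k-1|\}>\kappa$, and let $T=\infty$ if there is none. For $k\le T$ we have $|R_{k-1}/L_{k-1}-1|\le3\kappa\le1$. The indicators $v_k=\mathbf 1[k\text{ is even and }k\le T]$ are predictable, and $R_{\min(T,K)}-1=X+Y$, where
\[X=\sum_kv_k\,dL_k,\qquad Y=\sum_kv_k\Big(\frac{R_{k-1}}{L_{k-1}}-1\Big)dL_k .\]
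Since $(1-R_K)_+\le1$ and $\Ex X=0$,
\begin{equation}\label{eq:split}
\tv(\mu,\nu)\le\Pr[T\le K]+\Ex\min\{|Y|,1\}+\tfrac12\Ex|X| .
\end{equation}
The processes $L_k-1$ and $R_{\min(T,k)}-1$ are transforms of $L-1$ with multipliers bounded by $1$ and $2$, respectively. By Lemma~\ref{lem:burk}, $\Pr[T\le K]\le12\eta/\kappa$. The same lemma gives $\Pr[|Y|\ge u]\le12\kappa\eta/u$, and so
\[\Ex\min\{|Y|,1\}\le\eta+\int_\eta^1\frac{12\kappa\eta}u\,du=\eta+12\kappa\eta\Lambda .\]
The first two terms of \eqref{eq:split} thus sum to at most $(1+24\sqrt\Lambda)\,\eta$.

\paragraph{The main term.}
Let $S_k=\Ex[\operatorname{sign}X\mid x_1,\ldots,x_k]$, and let $A_k$, $A^*$, and $t$ be as in Lemma~\ref{lem:tail}. Martingale increments at different times are orthogonal, so
\[\Ex|X|=\Ex[XS_K]=\sum_k\Ex[v_k\,dL_k\,dS_k]=\Ex\big[(L_K-1)\,A_{\min(T,K)}\big].\]
Let $A^\circ=\max\{|A_k|:k<T,\ k\le K\}$. Then $A^\circ\le A^*$ and $|A_{\min(T,K)}|\le A^\circ+2$.

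For $u\ge0$ let $U$ be the first $k$ with $|A_k|>u$, and let $U=\infty$ if there is none. The event $\{A^\circ>u\}=\{U<T\}$ is determined at time $U$, and on it $L_U\le2$. By optional stopping, $\Ex[L_K\mathbf 1\{A^\circ>u\}]\le2\Pr[A^*>u]$. Consequently
\begin{align*}
\Ex|X|&\le(t+2)\,\Ex|L_K-1|+\Ex\big[(L_K+1)(A^\circ-t)_+\big]\\
&\le2\eta(t+2)+3\,\Ex(A^*-t)_+\\
&\le2\eta(t+8).\tag{Lemma~\ref{lem:tail}}
\end{align*}
Substituting into \eqref{eq:split},
\[\tv(\mu,\nu)\le\Big(2H\tanh\frac\Lambda{4H}+\ln\Lambda+10+24\sqrt\Lambda\Big)\eta .\]
Since $\ln\Lambda+10\le6\sqrt\Lambda$ for $\Lambda>9$, this proves Theorem~\ref{thm:modulus}.\qed

\section{Obtaining a Matching Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and then deduce Theorem~\ref{thm:main}. Set
\[\kappa=\frac1\Lambda,\qquad b=\Big(\frac\kappa{2\eta}\Big)^{1/(2H)}>1,\qquad c=\frac{b-1}{b+1}=\tanh\frac{\Lambda-\ln(2\Lambda)}{4H}.\]
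We call $x_1$ the {\em context} and $(x_2,\ldots,x_{2H})\in\{\pm1\}^{2H-1}$ the {\em tail}. Until Section~\ref{sec:contexts}, policies and environments act on tails only.

\subsection{Two Policies Masked by Their Environments}

A symbol $-1$ at a position $k\ge3$ is called a {\em stop}. Define a base policy $\bar\pi$ and a base environment $\bar M$ as follows. The first action $x_2$ is uniform. At each later position, if there has been no stop, the symbol is $+1$ with probability $1/b$. After a stop every symbol is $-1$. Let $\bar p=\bar\pi\bar M$.

Put $Z_1=0$, and for $k\ge2$ put
\[Z_k=2\eta\,x_2\,b^{k-2}\cdot\mathbf 1[\text{no stop up to position }k].\]
Then $|Z_k|\le\kappa$, and after every history the mean of $Z_k$ under the base rule is $Z_{k-1}$. So for $\sigma\in\{\pm1\}$ we may define a policy $\pi_\sigma=\bar\pi R_\sigma$ and an environment $M_\sigma=\bar MW_\sigma$ by
\[R_\sigma=\prod_{k\text{ even}}\frac{1+\sigma Z_k}{1+\sigma Z_{k-1}},\qquad W_\sigma=\prod_{k\ge3\text{ odd}}\frac{1+\sigma Z_k}{1+\sigma Z_{k-1}}.\]
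Let $\omega_\sigma$ be the tail with $x_2=\sigma$ and no stop. Since $R_\sigma W_\sigma=1+\sigma Z_{2H}$ and $\bar p(\omega_\sigma)=\frac12b^{-(2H-2)}$,
\begin{equation}\label{eq:mask}
\pi_\sigma M_\sigma=\bar p+\eta\,\delta_{\omega_\sigma}-\eta\,\delta_{\omega_{-\sigma}} .
\end{equation}
Along any tail, $\ln(1+\sigma Z_k)$ moves monotonically away from $0$, and then possibly jumps back to $0$ and stays there. Any sum of some of its increments therefore has absolute value at most $-\ln(1-\kappa)$. In particular,
\begin{equation}\label{eq:ratio}
R_\sigma\ge1-\kappa\qquad\text{and}\qquad W_\sigma\ge1-\kappa .
\end{equation}

By \eqref{eq:mask}, the two policies look alike when each runs in its own environment. In a common environment they are much further apart.

\begin{claim}\label{cl:far}
Let $D=\tv(\pi_+\bar M,\pi_-\bar M)$. Then $D\ge2(1-\kappa)(2H-1)\,c\,\eta$.
\end{claim}

\begin{proof}
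By \eqref{eq:ratio}, $|R_+-R_-|\ge(1-\kappa)|\ln(R_+/R_-)|$. Hence $D\ge(1-\kappa)\,\Ex_{\bar p}|V|$, where
\[V=\tfrac12\ln(R_+/R_-)=\sum_{k\text{ even}}(\artanh Z_k-\artanh Z_{k-1}).\]
Let $j+2$ be the last position with $Z_{j+2}\ne0$, so that $0\le j\le2H-2$. If $j$ is even, $V$ is the sum of the increments of $\artanh Z$ at even positions up to $j+2$. If $j$ is odd, $V$ also includes the jump to zero, so $-V$ is the sum of the increments at odd positions up to $j+2$. In both cases the increments in question have a common sign. Since $\artanh$ has derivative at least $1$,
\[|V|\ge2\eta\big(b^j-b^{j-1}+\cdots+(-1)^j\big)=2\eta\,\frac{b^{j+1}+(-1)^j}{b+1}.\]
Each value of $j$ has probability at least $b^{-j}(1-1/b)$ under $\bar p$. Therefore
\[\Ex_{\bar p}|V|\ge2\eta c\sum_{j=0}^{2H-2}\big(1+(-1)^jb^{-j-1}\big)\ge2\eta c\,(2H-1).\qedhere\]
\end{proof}

\subsection{An Expert That Removes the Last Trace}

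The sign $\sigma$ is still visible in \eqref{eq:mask}. We erase it by letting the expert deviate from $\pi_\sigma$ in a rare type of context.

Let $M^1$ be the deterministic environment that emits $+1$ before a stop and $-1$ after one, and let $\rho=\eta/\pi_\sigma(\omega_\sigma)$. By symmetry $\rho$ does not depend on $\sigma$. Since $\pi_\sigma(\omega_\sigma)\ge\bar\pi(\omega_\sigma)=\frac12b^{-(H-1)}$, we have $\rho\le2\eta b^{H-1}\le\kappa b^{-(H-1)}$. Also $\bar M\ge b^{-(H-1)}M^1$ pointwise. Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:room}
\rho M^1\le\kappa\bar M\qquad\text{and}\qquad M_\sigma-\rho M^1\ge(1-2\kappa)\bar M .
\end{equation}
Hence $M^0_\sigma=(M_\sigma-\rho M^1)/(1-\rho)$ is an environment. We use two types of context.
\begin{itemize}
\item In an {\em ordinary} context, the environment is $M^0_\sigma$ and the expert is $\pi_\sigma$.
\item In a {\em special} context, the environment is $M^1$. The expert generates the distribution obtained from $\pi_\sigma M^1$ by moving all the mass of $\omega_\sigma$, namely $\eta/\rho$, to $\omega_{-\sigma}$. Such an expert exists because $M^1$ is deterministic.
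\end{itemize}
Suppose that a context is special with probability $\rho$. Then the expert's tail has distribution $\pi_\sigma M_\sigma-\eta\,\delta_{\omega_\sigma}+\eta\,\delta_{\omega_{-\sigma}}$. By \eqref{eq:mask} this is $\bar p$, for both values of $\sigma$.

\begin{claim}\label{cl:reward}
For each $\sigma$ there are rewards $r^0_\sigma$ for ordinary contexts and $r^1_\sigma$ for special contexts, with values in $[0,1]$, such that the following holds. Let $\Gamma_\sigma(\pi)$ be the regret of a policy $\pi$ on tails, averaged over the two types with weights $1-\rho$ and $\rho$. Then for every $\pi$,
\[\frac{\Gamma_+(\pi)+\Gamma_-(\pi)}2=\eta+(1-3\kappa)\frac D2,\qquad\text{and}\qquad\Gamma_\sigma(\pi_{-\sigma})=\eta+(1-3\kappa)D .\]
\end{claim}

\begin{proof}
Let $F_+=\{R_+>R_-\}$ and let $F_-$ be its complement. Let $r^1_\sigma$ be the indicator of $\omega_{-\sigma}$, and define $r^0_\sigma$ by
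\[(1-\rho)M^0_\sigma\,r^0_\sigma=\big(\kappa+(1-3\kappa)\mathbf 1_{F_\sigma}\big)\bar M-\rho M^1r^1_\sigma .\]
By \eqref{eq:room}, the right side lies between $0$ and $(1-2\kappa)\bar M\le(1-\rho)M^0_\sigma$. So $r^0_\sigma$ can be taken in $[0,1]$.

With these rewards, any policy $\pi$ earns $\kappa+(1-3\kappa)\,\pi\bar M(F_\sigma)$ on average over the two types. The expert earns exactly $\eta$ more than $\pi_\sigma$. Thus
\[\Gamma_\sigma(\pi)=\eta+(1-3\kappa)\big(\pi_\sigma\bar M(F_\sigma)-\pi\bar M(F_\sigma)\big).\]
Both identities follow, because $F_+$ and $F_-$ are complementary and $\pi_\sigma\bar M(F_\sigma)-\pi_{-\sigma}\bar M(F_\sigma)=D$.
\end{proof}

\subsection{Hiding the Types}\label{sec:contexts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the context be uniform on $[J]$, and let $\Pi=\{\pi_+,\pi_-\}$, where both policies ignore the context. Draw $\sigma$ uniformly, and declare a uniformly random set of $\lfloor\rho J\rfloor$ contexts special. This determines the environment, the expert, and the reward. The expert differs from $\pi_\sigma$ only in special contexts, and there by $\eta/\rho$ in total variation. So $\opt\le\eta$ always.

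Consider the contexts of the $m$ samples together with one fresh test context. As $J\to\infty$, they are distinct with probability tending to $1$. The joint law of these contexts and their types is then within $o(1)$, in total variation, of the law in which the types are independent $\mathrm{Bernoulli}(\rho)$ variables, independent of the contexts. The $o(1)$ term does not depend on the learner. Under the latter law, every sample is a uniform context followed by a tail from $\bar p$. So the policy that the learner uses in the test context is independent of $\sigma$ and of the type of that context.

By Claim~\ref{cl:reward}, the expected regret is $\eta+(1-3\kappa)D/2+o(1)$. A proper learner outputs $\pi_{-\sigma}$ with probability $\frac12+o(1)$, and its regret is then $\eta+(1-3\kappa)D+o(1)$. By Claim~\ref{cl:far} and the inequality $(1-3\kappa)(1-\kappa)>1-4\kappa$, we have $(1-3\kappa)D/2>\phi\eta$. Both assertions therefore hold on average over the random instance once $J$ is large, and hence for some fixed instance.
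\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Lambda=\ln(1/\eta)$ and $\vartheta=\tanh\frac\Lambda{4H}$. All implied constants below are absolute.

\paragraph{Lower bounds.}
By concavity of $\tanh$ on $[0,\infty)$, we have $\phi\ge(1-O(\frac{\ln\Lambda}\Lambda))(2H-1)\vartheta$. A learner with error at most $v$ with probability $1-\delta$ has expected regret at most $v+\delta$. Letting $\delta\to0$, Theorem~\ref{thm:lower} gives $\err_H(\eta)\ge(1+\phi)\eta$. Taking $\delta<1/3$, it gives $\err^{\rm prop}_H(\eta)\ge(1+2\phi)\eta$. As $\vartheta\le1$, these are at least $(1-o(1))\,2H\vartheta\eta$ and $(1-o(1))(4H-1)\vartheta\eta$, respectively.

\paragraph{Upper bounds.}
Theorem~\ref{thm:upper} and Claim~\ref{cl:concave} give $\err_H(\eta)\le\eta+\psi_H(\eta)$ and $\err^{\rm prop}_H(\eta)\le\eta+2\psi_H(\eta)$. By the first part of Theorem~\ref{thm:modulus}, these are at most $2H\eta$ and $(4H-1)\eta$ for every $\eta$. If $H\le\Lambda^{3/4}$ then $\vartheta\ge\tanh(\Lambda^{1/4}/4)=1-o(1)$, and we are done.

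If $H>\Lambda^{3/4}$ then $H\vartheta=\Omega(\Lambda^{3/4})$, because $H\tanh\frac\Lambda{4H}$ increases with $H$. The second part of Theorem~\ref{thm:modulus} gives
\[\err_H(\eta)\le\big(2H\vartheta+O(\sqrt\Lambda)\big)\eta,\qquad\err^{\rm prop}_H(\eta)\le\big((4H-1)\vartheta+O(\sqrt\Lambda)\big)\eta ,\]
and in both bounds the second term is an $O(\Lambda^{-1/4})$ fraction of the first.\qed

\end{document}
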